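\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb,bm,geometry}
\usepackage[round]{natbib}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bA}{\bm A}\newcommand{\bE}{\bm E}\newcommand{\bG}{\bm G}
\newcommand{\bI}{\bm I}\newcommand{\bM}{\bm M}\newcommand{\bS}{\bm S}
\newcommand{\bU}{\bm U}\newcommand{\bX}{\bm X}\newcommand{\bY}{\bm Y}
\newcommand{\bZ}{\bm Z}\newcommand{\be}{\bm e}\newcommand{\bg}{\bm g}
\newcommand{\bh}{\bm h}\newcommand{\bs}{\bm s}\newcommand{\bv}{\bm v}
\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}\newcommand{\bz}{\bm z}
\newcommand{\bbeta}{\bm\beta}\newcommand{\beps}{\bm\epsilon}
\newcommand{\bet}{\bm\eta}\newcommand{\bsig}{\bm\sigma}
\newcommand{\bSigma}{\bm\varSigma}\newcommand{\bPsi}{\bm\varPsi}
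\newcommand{\bPhi}{\bm\varPhi}\newcommand{\bXi}{\bm\varXi}
\newcommand{\bDelta}{\bm\varDelta}
\newcommand{\cC}{\mathcal C}\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\ukappa}{\underline{\kappa}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The exact restricted eigenvalue of unit-root non-stationary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal rate and the optimal constant in the restricted eigenvalue condition for $N$ random walks of length $T$. For standard Gaussian innovations, sparsity $s=o(N)$ with $s\log(N/s)=o(T)$, and cone parameter $c_0$, the restricted eigenvalue $\kappa$ satisfies
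\[
\frac{s\log(N/s)}{T^2}\,\kappa^2\overset{p}{\to}\frac{1}{8\Gamma(c_0)},\qquad
\Gamma(c)=\min_{0<\alpha<1/2}\Big\{\frac1{1-2\alpha}+\frac{c^2}{\alpha^2}\Big\}.
\]
The lower bound comes from an explicit finite-sample inequality that permits contemporaneous correlation. It extends, over the same range of $(s,N,T)$, to innovations that follow a sub-exponential linear process. The limit itself extends to such innovations in a range that is smaller by logarithmic factors only. Error bounds for the lasso in cointegrating regressions follow as an application.\\

\textit{JEL-Codes}: C32, C55
\end{abstract}

\section{Introduction}

The usual error bounds for the lasso are inversely proportional to the square of the restricted eigenvalue of \citet{Bickel2009}. For stationary regressors, the scaled gram matrix concentrates around its expectation, and a restricted eigenvalue condition (REC) is inherited from the population covariance matrix \citep[e.g.][]{Basu2015}. Integrated regressors behave differently. Among $N$ unrelated random walks of length $T$, some nearly $s$-sparse combinations look almost stationary by chance. The restricted eigenvalue $\kappa$ measures the strength of this spurious cointegration, and $\kappa/T$ vanishes as the dimension grows.

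Several lower bounds are available. \citet{Smeekes2021} use the minimum eigenvalue of the gram matrix in moderate dimensions. For independent Gaussian innovations and $N$ possibly far above $T$, \citet[Theorem 1]{Wijler2022} obtains $\kappa^2\gtrsim T^2/(s^2\log^{3/2}N)$. \citet[Lemma 2]{Mei2024} independently obtain the sharper bound $\kappa^2\gtrsim T^2/(s\log N)$, with an unspecified constant. Their Proposition 2 extends it to sub-exponential linear processes, provided that $N$ is polynomial in $T$ and $s=O(T^{1/4-\zeta}\wedge N^{1-\zeta})$ for some $\zeta>0$. \citet{Gao2024} derive parallel results for local unit roots, and \citet{Chen2026} build on these two papers to study folded concave penalties. We are not aware of earlier work that identifies the limit of the restricted eigenvalue.

This paper makes three contributions. First, we prove an explicit finite-sample lower bound of order $T^2/(s\log(eN/s))$ for Gaussian innovations, without bounding the largest eigenvalue of their covariance matrix. Second, we show that its leading constant remains valid for sub-exponential linear processes whenever $s=o(N)$ and $s\log(N/s)=o(T)$. This raises the admissible sparsity from $T^{1/4}$ to almost $T$ and removes the polynomial restriction on $N$. Third, we prove a matching upper bound, for Gaussian as well as non-Gaussian and serially dependent innovations. Hence, neither the rate nor the constant can be improved.

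The proofs draw on several known ideas. The spectral representation of the random walk is used by both \citet{Wijler2022} and \citet{Mei2024}, and the latter already apply the coupling of \citet{KMT1976} to this problem. Our comparison lemma is a version for Lipschitz functions of the inequality of \citet{Gordon1988}, in the exponential form that \citet{Stojnic2013} applies to $\ell_1$-recovery thresholds. Entropy and Euclidean transport constraints also appear together in the outer bounds of \citet{Montanari2022}. The upper bound uses a second moment truncation of the kind familiar from generalized random energy models, followed by a concentration step in the manner of \citet{Frieze1990}.

Section \ref{sec:REC} states the assumptions and the results on the restricted eigenvalue. Section \ref{sec:lasso} applies them to the lasso, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

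We close this section with notation. We write $\norm{\cdot}_p$ for the $\ell_p$-norm of a vector, $\norm{\cdot}_2$ and $\norm{\cdot}_F$ for the spectral and Frobenius norms of a matrix, and $\dist$ for Euclidean distance. The sub-vector of $\bx$ indexed by $J$ is $\bx_J$. A vector or matrix is standard Gaussian if its entries are i.i.d.\ $\cN(0,1)$. The Gaussian width of a bounded set $\cX$ is $\cW(\cX)=\E\sup_{\bx\in\cX}\bg'\bx$, with $\bg$ standard Gaussian. The sub-exponential norm is $\norm{Y}_{\psi_1}=\inf\{a>0:\E e^{\abs{Y}/a}\le2\}$.

\section{Exact restricted eigenvalues for integrated time series}\label{sec:REC}

Let $\bs_t=\beps_1+\dots+\beps_t\in\mathbb R^N$ and $\bS=(\bs_1,\dots,\bs_T)'$. Fix $c_0>0$, let $1\le s\le N$, and define the cones $\cC_J=\{\bx\ne\bm 0:\norm{\bx_{J^c}}_1\le c_0\norm{\bx_J}_1\}$ and $\cC=\bigcup_{\abs J=s}\cC_J$. The literature uses two normalizations of the restricted eigenvalue:
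\[
\kappa(\bS,s,c_0)=\min_{1\le\abs J\le s}\ \min_{\bx\in\cC_J}\frac{\norm{\bS\bx}_2}{\norm{\bx_J}_2},\qquad
\ukappa(\bS,s,c_0)=\min_{\bx\in\cC}\frac{\norm{\bS\bx}_2}{\norm{\bx}_2}.
\]
The first is that of \citet{Wijler2022} without the scaling factor, and the second corresponds to \citet{Mei2024}. Since $\ukappa\le\kappa$, we bound $\ukappa$ from below and $\kappa$ from above.

To cover demeaned or detrended data we study $\bM\bS$. Here $\bM$ is a deterministic orthogonal projection of $\mathbb R^T$ whose kernel has dimension at most $q$, so that $q=0$ gives the raw data. We start with Gaussian innovations.

\begin{assumption}\label{ass:gauss}
The $\beps_t$ are i.i.d.\ $\cN(\bm 0,\bSigma)$, where, for constants $c_\sigma$ and $C_\sigma$,
\begin{equation}\label{eq:Sigma}
\lambda_{\min}(\bSigma)\ge c_\sigma>0,\qquad \max_j\varSigma_{jj}\le C_\sigma<\infty.
\end{equation}
\end{assumption}

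\begin{remark}
\citet{Wijler2022} and \citet{Mei2024} require $\lambda_{\max}(\bSigma)$ to be bounded. Assumption \ref{ass:gauss} bounds only the variances, and therefore allows for pervasive common factors.
\end{remark}

Throughout, we write
\[
L=\log(eN/s),\qquad k=sL,\qquad r=\sqrt{C_\sigma/c_\sigma},\qquad
\Gamma(c)=\min_{0<\alpha<1/2}\Big\{\frac1{1-2\alpha}+\frac{c^2}{\alpha^2}\Big\}.
\]
The function $\Gamma$ is increasing and concave in $c^2$, and hence continuous on $(0,\infty)$. It satisfies $1<\Gamma(c)\le2+16c^2$. For example, $\Gamma(1)=(11+5\sqrt5)/2$ and $\Gamma(3)\approx54.4$.

\begin{theorem}\label{thm:finite}
Let $u>0$, $w_*=r(c_0\sqrt{2k}+\sqrt{2s})+1$ and $\bar c=\sqrt{(w_*^2+q+2)/(2k+2u)}$. Under Assumption \ref{ass:gauss}, for all $T$, $N$ and $s$,
\begin{equation}\label{eq:finite}
\ukappa^2(\bM\bS,s,c_0)\ge\frac{c_\sigma}{8}\left[\frac{T^2}{(k+u)\Gamma(\bar c)}-T\right]
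\end{equation}
with probability at least $1-(1+k+u+w_*)e^{-u}$.
\end{theorem}

The right-hand side of \eqref{eq:finite} is of order $T^2/(k+u+q)$ as long as $k+u+q$ is below a small multiple of $T$. Taking $u$ proportional to $s\log N$ gives the order of \citet{Mei2024} with the exponential confidence of \citet{Wijler2022}. If $N/s\to\infty$, $k=o(T)$ and $q=o(k)$, then taking $u=\sqrt k$ gives the bound $(1+o(1))\kappa_0^2T^2/k$, where
\[
\kappa_0^2=\frac{c_\sigma}{8\,\Gamma\big(c_0\sqrt{C_\sigma/c_\sigma}\big)}.
\]
Our main result shows that this constant is exact and that it applies well beyond the Gaussian model.

\begin{assumption}\label{ass:linear}
The innovations are $\beps_t=\sum_{l\ge0}\bPsi_l\bet_{t-l}$, $t\in\mathbb Z$, with $\bet_t\in\mathbb R^{N_\eta}$. The $\eta_{t,j}$ are i.i.d.\ from a fixed distribution with mean zero, variance one and finite $\psi_1$-norm. Furthermore, $\norm{\bPsi_l}_2\le\pi_l$ for a fixed sequence with $\varPi=\sum_l\pi_l<\infty$. With $\bPsi=\sum_l\bPsi_l$, the long-run covariance matrix $\bSigma=\bPsi\bPsi'$ satisfies \eqref{eq:Sigma}.
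\end{assumption}

\begin{remark}
Assumption \ref{ass:linear} is implied by Assumptions 1--3 of \citet{Mei2024}. It does not require a density, mixing, or a decay rate for the coefficients.
\end{remark}

We call a matrix $\bSigma$ satisfying \eqref{eq:Sigma} \emph{extremal} if it is diagonal and there are two disjoint sets of at least $N/3$ coordinates on which the diagonal equals $c_\sigma$ and $C_\sigma$, respectively. The leading example is $\bSigma=\sigma^2\bI$, with $c_\sigma=C_\sigma=\sigma^2$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:linear} hold, and suppose that $N/s\to\infty$, $s\log(N/s)/T\to0$ and $q=o(k)$.
\begin{enumerate}
\item[(i)] For every $\delta>0$,
\[
\Prob\left(\frac{\sqrt{s\log(N/s)}}{T}\,\ukappa(\bM\bS,s,c_0)\ge\kappa_0-\delta\right)\to1.
\]
\item[(ii)] Let $\bSigma$ be extremal. Suppose that either (a) the $\beps_t$ are i.i.d.\ Gaussian, or (b) $\sum_l l^{1/2}\pi_l<\infty$ and $s\log^6(N_\eta T)/T\to0$. Then
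\[
\frac{\sqrt{s\log(N/s)}}{T}\,\kappa(\bM\bS,s,c_0)\overset{p}{\to}\kappa_0,
\]
and the same holds for $\ukappa$.
\end{enumerate}
\end{theorem}

Extremal matrices have all their eigenvalues in $[c_\sigma,C_\sigma]$. Hence, $\sqrt{s\log(N/s)}/T$ is the correct scaling factor in the setting of \citet{Wijler2022}, and $\kappa_0$ is the largest asymptotically valid constant that depends only on $(c_0,c_\sigma,C_\sigma)$. The sparsity may be fixed or diverging. The growth condition in part (i) is close to necessary: if $c_0\ge1$ and $s\ge2$, then $\kappa>0$ implies the null space property, which forces $T\gtrsim s\log(N/s)$ for any design matrix \citep[Theorem 10.11]{Foucart2013}.

The two terms in $\Gamma$ reflect two sources of spurious cointegration. The choice among roughly $e^k$ sets $J$ yields a sum of $s$ random walks whose low frequencies are unusually weak. The remaining $\ell_1$-budget, spread over many other series, then shifts the standardized innovations of this sum by a Euclidean distance of about $rc_0\sqrt{2k}$ in any desired direction. The minimization over $\alpha$ balances these two effects.

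\section{Lasso estimation of cointegrating regressions}\label{sec:lasso}

As in \citet{Wijler2022}, consider the model
\[
y_t=\bbeta'\bx_t+\epsilon_{y,t},\qquad \bx_t=\bx_{t-1}+\beps_{x,t},\qquad \bx_0=\bm 0,
\]
where $\bbeta\in\mathbb R^N$ has at most $s$ non-zero entries. Let $\by=(y_1,\dots,y_T)'$ and $\bX=(\bx_1,\dots,\bx_T)'$, and let $\hat\bbeta$ minimize $\norm{\by-\bX\bm b}_2^2+\lambda_T\norm{\bm b}_1$ over $\bm b$, with $\lambda_T>0$. Theorem \ref{thm:finite} yields an error bound in which every constant is explicit.

\begin{theorem}\label{thm:lasso}
Let $(\epsilon_{y,t},\beps_{x,t}')'$ satisfy Assumption \ref{ass:gauss}. Let $\kappa_T^2$ be the right-hand side of \eqref{eq:finite} for $c_0=3$ and $q=0$, and suppose that it is positive. Then
\[
\norm{\bX(\hat\bbeta-\bbeta)}_2^2+\lambda_T\norm{\hat\bbeta-\bbeta}_1\le 4\lambda_T^2s/\kappa_T^2
\]
with probability at least $1-3N\exp\{-\lambda_T/(16C_\sigma T)\}-(1+k+u+w_*)e^{-u}$.
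\end{theorem}

\begin{corollary}\label{cor:lasso}
In the model of Theorem \ref{thm:lasso}, let $N\to\infty$, $k/T\to0$ and $\lambda_T=32C_\sigma T\log N$. Then
\[
\norm{\hat\bbeta-\bbeta}_1=O_p\left(\frac{s^2\log(eN/s)\log N}{T}\right).
\]
\end{corollary}

This improves on the rate $s^3\log^2N/T^{1-\xi}$, $\xi>0$, of \citet{Wijler2022}. Relative to the Gaussian rate $s^2\log^2N/T$ of \citet{Mei2024} the gain in order is modest, but the corollary also covers regressors with strong common factors.

\section{Conclusion}\label{sec:conclusion}

We have found the optimal rate and constant in the REC for unit root data. The constant involves the innovations only through the bounds on their long-run covariance matrix, and the condition holds for sparsity almost linear in the sample size.

Three questions remain open. For a covariance matrix that is not extremal, we give a lower bound but do not identify the limit. For non-Gaussian innovations, our upper bound needs logarithmic factors in the growth condition that the lower bound does not. Finally, we have not treated local unit roots or mixtures of stationary and integrated regressors.

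\appendix
\section{Proofs}

We write $\bS=\bU_T\bE$, where $\bE=(\beps_1,\dots,\beps_T)'$ and $\bU_T$ is the $T\times T$ lower triangular matrix of ones. In decreasing order, the eigenvalues of $\bU_T'\bU_T$ are
\begin{equation}\label{eq:eig}
\frac{1}{2-2\cos\omega_i},\qquad \omega_i=\frac{(2i-1)\pi}{2T+1},\qquad i=1,\dots,T;
\end{equation}
see the proof of Theorem 1 in \citet{Wijler2022}.

\subsection{Lemmas}

The first lemma collects known results. For parts (a)--(c), see \citet{Boucheron2013}, \citet{Foucart2013} and \citet{Vershynin2018}; the expectation in (b) is the mean of an inverse Wishart matrix. Part (d) follows from Theorem 1 of \citet{KMT1976}.

\begin{lemma}\label{lem:known}
Let $\bG$ be a standard Gaussian $p\times n$ matrix.
\begin{enumerate}
\item[(a)] If $f$ is $1$-Lipschitz, then $\E e^{\theta(f(\bG)-\E f(\bG))}\le e^{\theta^2/2}$ for all real $\theta$. In particular, each tail of $f(\bG)-\E f(\bG)$ at distance $t$ has probability at most $e^{-t^2/2}$.
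\item[(b)] If $n\ge p+2$, then $\E(\bG\bG')^{-1}=\bI/(n-p-1)$, and the $p$-th singular value of $\bG$ is at least $\sqrt n-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$.
\item[(c)] For bounded $\cX$, $\E\sup_{\cX}\norm{\bG\bx}_2\le\sqrt p\,\sup_{\cX}\norm\bx_2+\cW(\cX)$. Moreover, $\cW(\bPhi\cX)\le\norm\bPhi_2\cW(\cX)$ for any matrix $\bPhi$.
\item[(d)] A sum of $m$ of the shocks in Assumption \ref{ass:linear} can be coupled with a $\cN(0,m)$ variable so that their difference has $\psi_1$-norm at most $C\log(2m)$, where $C$ depends only on the distribution of the shocks.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $\bG\in\mathbb R^{T\times N}$ and $\bh\in\mathbb R^T$ be standard Gaussian, let $\cX$ be a compact set of unit vectors, and let $F:\mathbb R^T\to\mathbb R$ be $1$-Lipschitz. Then, for $\theta\ge0$,
\[
\E\exp\Big(\theta\max_{\bx\in\cX}F(\bG\bx)\Big)\le e^{\theta\cW(\cX)}\,\E e^{\theta F(\bh)}.
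\]
\end{lemma}

\begin{proof}
By monotone convergence we may take $\cX=\{\bx_1,\dots,\bx_n\}$ finite. By convolution with a narrow Gaussian kernel we may take $F$ smooth with bounded second derivatives. Let $\bG,\bh,\bg\in\mathbb R^N$ and $\zeta\in\mathbb R$ be independent and standard Gaussian. For $t\in[0,1]$ put
\[
\by_i=\sqrt t\,\bG\bx_i+\sqrt{1-t}\,\bh,\qquad v_i=\sqrt t\,\zeta+\sqrt{1-t}\,\bg'\bx_i .
\]
The $\by_i$ are independent of the $v_j$. With $\rho_{ij}=\bx_i'\bx_j$, the $t$-derivatives of $\mathrm{Cov}(\by_i,\by_j)$ and $\mathrm{Cov}(v_i,v_j)$ are $-(1-\rho_{ij})\bI$ and $1-\rho_{ij}$. Both vanish for $i=j$.

Let $\varphi:\mathbb R\to[0,1]$ be smooth and non-increasing with bounded derivatives, and let $\varphi_i$ and $\dot\varphi_i$ be its value and derivative at $F(\by_i)+v_i$. Gaussian integration by parts gives
\[
\frac{d}{dt}\E\prod_i\varphi_i=\frac12\sum_{i\ne j}(1-\rho_{ij})\,
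\E\Big[\big(1-\nabla F(\by_i)'\nabla F(\by_j)\big)\dot\varphi_i\dot\varphi_j\prod_{l\ne i,j}\varphi_l\Big]\ge0.
\]
Letting $\varphi$ approach the indicator of a half-line shows that $\max_iF(\bG\bx_i)+\zeta$ is stochastically dominated by $F(\bh)+\max_i\bg'\bx_i$. Therefore
\[
e^{\theta^2/2}\,\E e^{\theta\max_iF(\bG\bx_i)}\le\E e^{\theta F(\bh)}\,\E e^{\theta\max_i\bg'\bx_i}\le\E e^{\theta F(\bh)}\,e^{\theta\cW(\cX)+\theta^2/2},
\]
where the last step is Lemma \ref{lem:known}(a).
\end{proof}

The lower and upper bounds are linked by a deterministic convex program. For $\bsig\in(0,\infty)^T$ let $\cI(\bsig)=\frac12\sum_i(\sigma_i^2-1-\log\sigma_i^2)$. This function is convex, has compact sublevel sets, and satisfies
\begin{equation}\label{eq:Ibounds}
\cI(\bsig)\ge\tfrac12\sum_i(1-\sigma_i)^2,\qquad
\cI(\bsig)\ge\tfrac14\sum_i(1-\sigma_i^2)^2\quad\text{if all }\sigma_i\le1.
\end{equation}
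Let $\bA$ be a matrix with $T$ columns, and let $\lambda_1,\dots,\lambda_T$ be the eigenvalues of $\bA'\bA$. For $H,w>0$ define
\begin{equation}\label{eq:V}
V_{\bA}(H,w)=\min_{\bsig,\bz}\Big\{\sum_i\lambda_iz_i^2:\ \cI(\bsig)\le H,\ \norm{\bz-\bsig}_2\le w\Big\}.
\end{equation}

\begin{lemma}\label{lem:V}
Let $v_T(H,y)=T^2/\{8H\,\Gamma(\sqrt{y/(2H)})\}$ and $\bA=\bM\bU_T$. Then
\[
v_T(H,w^2+q+2)-T/8\ \le\ V_{\bA}(H,w)\ \le\ v_T(H,w^2-2),
\]
where the upper bound requires $w^2>2$.
\end{lemma}

\begin{proof}
For $0<a<b$, consider the Lagrangian
\[
\sum_i\lambda_iz_i^2+\frac{\norm{\bz-\bsig}_2^2-w^2}{a}+\frac{2\cI(\bsig)-2H}{b-a}.
\]
It is minimized at $z_i=\sigma_i/(1+a\lambda_i)$ and $\sigma_i^2=(1+a\lambda_i)/(1+b\lambda_i)$. The point $\bz=\bsig=\bm 1$ is strictly feasible, so strong duality holds. The dual function is finite and concave, so its supremum may be taken over strictly positive multipliers. With $\psi(a)=\sum_i\log(1+a\lambda_i)$, this gives
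\begin{equation}\label{eq:dual}
V_{\bA}(H,w)=\sup_{0<a<b}\left\{\frac{\psi(b)-\psi(a)-2H}{b-a}-\frac{w^2}{a}\right\}.
\end{equation}

If $q=0$, then by \eqref{eq:eig} the derivative of $\psi$ is $\dot\psi(a)=\sum_if(\omega_i)$, with $f(\omega)=(2-2\cos\omega+a)^{-1}$. On $[0,\pi]$ the function $f$ is decreasing, is at most $1/a$, and has integral $\pi/\sqrt{a(a+4)}$. The $\omega_i$ have spacing $2\pi/(2T+1)$, and $\omega_{T+1}=\pi$. Hence the sum is within $1/a$ of $(T+\frac12)/\sqrt{a(a+4)}$. For general $q$, eigenvalue interlacing shows that the projection lowers $\dot\psi(a)$ by an amount between $0$ and $q/a$. Also, with $y=\sqrt a/2$,
\[
0\le\frac1{2\sqrt a}-\frac1{\sqrt{a(a+4)}}=\frac{1-(1+y^2)^{-1/2}}{4y}\le\frac{y}{4(1+y^2)}\le\frac18.
\]
Thus $-T/8-(q+2)/a\le\dot\psi(a)-T/(2\sqrt a)\le2/a$. Averaging over $[a,b]$ yields
\[
-\frac T8-\frac{q+2}a\le\frac{\psi(b)-\psi(a)}{b-a}-\frac T{\sqrt a+\sqrt b}\le\frac2a.
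\]
Finally, put $p=\sqrt a+\sqrt b$ and $\alpha=\sqrt a/p\in(0,1/2)$. For any $y>0$,
\[
\sup_{0<a<b}\Big\{\frac T{\sqrt a+\sqrt b}-\frac{2H}{b-a}-\frac ya\Big\}
=\sup_{p,\alpha}\Big\{\frac Tp-\frac1{p^2}\Big(\frac{2H}{1-2\alpha}+\frac y{\alpha^2}\Big)\Big\}=v_T(H,y).
\]
Inserting the last two displays into \eqref{eq:dual} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\bG$ and $\cX$ be as in Lemma \ref{lem:compare}, and let $w\ge\cW(\cX)+1$ and $H>0$. Then
\[
\Prob\Big(\min_{\bx\in\cX}\norm{\bA\bG\bx}_2^2<V_{\bA}(H,w)\Big)\le(1+H+w)e^{-H}.
\]
\end{lemma}

\begin{proof}
By rotational invariance we may assume that $\bA'\bA=\diag(\lambda_i)$. We may also assume that $V_{\bA}(H,w)>0$. Fix $0<t<V_{\bA}(H,w)$, let $\cE=\{\bz:\norm{\bA\bz}_2^2\le t\}$ and let $D=\dist(\cdot,\cE)$. For $a\ge0$ put $I(a)=\min\{\cI(\bsig):D(\bsig)\le a\}$. This function is finite, convex and non-increasing, and it vanishes for large $a$. By the choice of $t$, $I(w)>H$.

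We claim that $\Prob(D(\bh)\le a)\le e^{-I(a)}$. The event $B=\{D(\bh)\le a\}$ has positive probability. Let $\hat\bh$ be the point of $\cE$ nearest to $\bh$, and define $\sigma_i=\E(h_i^2\mid B)^{1/2}$ and $z_i=\E(\hat h_i^2\mid B)^{1/2}$. Then $\bz\in\cE$, and the triangle inequality in $L^2$ gives
$\norm{\bsig-\bz}_2^2\le\E(\norm{\bh-\hat\bh}_2^2\mid B)\le a^2$. Hence $\cI(\bsig)\ge I(a)$. Let $f$ be the density of $\cN(\bm 0,\diag(\sigma_i^2))$ with respect to $\cN(\bm 0,\bI)$. By Jensen's inequality,
\[
1\ge\Prob(B)\,\E(f(\bh)\mid B)\ge\Prob(B)\exp\E(\log f(\bh)\mid B)=\Prob(B)\,e^{\cI(\bsig)},
\]
which proves the claim.

A supporting line of $I$ at $w$ provides $\theta>0$ such that $I(a)\ge\varLambda-\theta a$ for all $a\ge0$, where $\varLambda=H+\theta w$. Therefore
\[
\E e^{-\theta D(\bh)}=\int_0^\infty\theta e^{-\theta a}\Prob(D(\bh)\le a)\,da
\le\int_0^\infty\theta\min(e^{-\varLambda},e^{-\theta a})\,da=(1+\varLambda)e^{-\varLambda}.
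\]
Markov's inequality and Lemma \ref{lem:compare} with $F=-D$ now give
\begin{align*}
\Prob(\bG\bx\in\cE\text{ for some }\bx\in\cX)&\le e^{\theta(w-1)}(1+\varLambda)e^{-\varLambda}\\
&=(1+H+\theta w)e^{-\theta}e^{-H}\le(1+H+w)e^{-H}.
\end{align*}
Let $t$ increase to $V_{\bA}(H,w)$.
\end{proof}

The next lemma shows that the value of \eqref{eq:V} is essentially attained within the cone.

\begin{lemma}\label{lem:upper}
Let Assumption \ref{ass:gauss} hold with $\bSigma$ extremal, and let $N/s\to\infty$. The number $T$ and the deterministic matrix $\bA$ may vary arbitrarily with $N$. Fix $\delta\in(0,1)$ and put $w=(1-\delta)rc_0\sqrt{2k}$ and $V=V_{\bA}((1-\delta)k,w)$. With probability tending to one, there are a set $J$ of size $s$ and a vector $\bx$, supported in a deterministic set of at most $N/2$ coordinates, such that
\[
\bx_J=s^{-1/2}\bm 1,\quad\norm{\bx_{J^c}}_1\le(1-\delta/4)c_0\sqrt s,\quad\norm\bx_2\le2,\quad\norm{\bA\bE\bx}_2^2\le(1+\delta)c_\sigma V.
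\]
\end{lemma}

\begin{proof}
By scaling and rotation, assume that $c_\sigma=1$ and $\bA'\bA=\diag(\lambda_i)$. Choose three disjoint batches of $\lfloor N/6\rfloor$ columns of $\bE$, with variance $1$ in the first batch and variance $r^2$ in the other two. Let $(\bsig,\bz)$ attain $V$. Clipping all coordinates of $\bsig$ and $\bz$ to $[0,1]$ preserves feasibility and does not increase the objective. We may thus assume that $d_i=1-\sigma_i^2\in[0,1)$. Let $\cE=\{\by:\norm{\bA\by}_2^2\le(1+\delta/2)V\}$ and $D=\dist(\cdot,\cE)$. Note that $L\to\infty$, $s=o(k)$ and $k=o(N)$.

\emph{Step 1: choice of $J$.} Form $s$ disjoint groups of $n=\lfloor N/(6s)\rfloor$ columns from the first batch, so that $\log n=L-O(1)$. Consider the $n^s$ sets $J$ that contain one column from each group. For non-empty $Q\subseteq\{1,\dots,s\}$, let $\bZ_{J,Q}$ be $\abs Q^{-1/2}$ times the sum of the columns of $J$ that belong to the groups in $Q$. Write $\bZ_J$ when $Q=\{1,\dots,s\}$.

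Let $f_\rho$ be the density of $\cN(\bm 0,\diag(1-\rho d_i))$ with respect to $\cN(\bm 0,\bI)$, and let $\Prob_J$ be the measure with density $f_1(\bZ_J)$ with respect to $\Prob$. Put $\rho=\abs Q/s$. Under both measures, $\bZ_{J,Q}-\sqrt\rho\,\bZ_J$ is $\cN(\bm 0,(1-\rho)\bI)$ and independent of $\bZ_J$. Hence $\bZ_{J,Q}\sim\cN(\bm 0,\diag(1-\rho d_i))$ under $\Prob_J$. The conditional expectation below is a function of $\bZ_{J,Q}$ alone, so it must be the corresponding density:
\begin{equation}\label{eq:cond}
\E\big(f_1(\bZ_J)\mid\text{the columns of $J$ in the groups }Q\big)=f_\rho(\bZ_{J,Q}).
\end{equation}
Define the event
\[
\cG_J=\{D(\bZ_J)\le w+k^{1/4}\}\cap\bigcap_{Q\ne\emptyset}\{f_{\abs Q/s}(\bZ_{J,Q})\le n^{\abs Q}\}.
\]

We first bound $\Prob_J(\cG_J)$ from below. Under $\Prob_J$, $\bZ_J=(\sigma_i\xi_i)_i$ with $\bm\xi$ standard Gaussian. By Markov's inequality, $(z_i\xi_i)_i\in\cE$ with probability at least $\delta/3$. The distance between these two vectors is $1$-Lipschitz in $\bm\xi$ and has mean at most $w$, so it exceeds $w+k^{1/4}$ with probability $o(1)$. Next, for a given $Q$ and another standard Gaussian $\bm\xi$, under $\Prob_J$,
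\[
\log f_\rho(\bZ_{J,Q})=\frac12\sum_i\{-\log(1-\rho d_i)-\rho d_i\}+\frac\rho2\sum_id_i(1-\xi_i^2).
\]
By convexity in $\rho$, the first term is at most $\rho\,\cI(\bsig)\le\rho(1-\delta)k$. We have $\E e^{a(1-\xi_i^2)}\le e^{a^2}$ for $a\ge0$, and $\sum_id_i^2\le4k$ by \eqref{eq:Ibounds}. A Chernoff bound therefore shows that $\sum_id_i(1-\xi_i^2)\le\delta k$ except with probability $e^{-\delta^2k/16}$. In that case, for large $N$,
\[
\log f_\rho(\bZ_{J,Q})\le(1-\delta/2)\abs QL\le\abs Q\log n.
\]
Since $2^se^{-\delta^2k/16}\to0$, we conclude that $\Prob_J(\cG_J)\ge\delta/4$ eventually.

Let $W=n^{-s}\sum_Jf_1(\bZ_J)1_{\cG_J}$, so that $\E W\ge\delta/4$. Suppose that $J$ and $\tilde J$ agree exactly on the groups in $Q$. Conditioning on the columns of $J$ and using \eqref{eq:cond}, with $f_0=1$ if $Q$ is empty,
\[
\E\big[f_1(\bZ_J)1_{\cG_J}f_1(\bZ_{\tilde J})\big]=\E\big[f_1(\bZ_J)1_{\cG_J}f_\rho(\bZ_{J,Q})\big]\le n^{\abs Q}.
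\]
Given $J$ and $Q$, there are at most $n^{s-\abs Q}$ such sets $\tilde J$. Hence $\E W^2\le2^s$, and the Cauchy--Schwarz inequality gives $\Prob(W>0)\ge2^{-s}\delta^2/16$.

Thus $\min_JD(\bZ_J)\le w+k^{1/4}$ with probability at least $2^{-s}\delta^2/16$. This minimum is a $1$-Lipschitz function of the first batch. By the lower tail bound in Lemma \ref{lem:known}(a), its mean is at most $w+k^{1/4}+O(\sqrt s)=w+o(\sqrt k)$. By the upper tail bound, with probability tending to one there is a set $J$ such that
\[
\bZ_J=\by+\bv,\qquad\by\in\cE,\qquad\norm\bv_2\le(1-\delta/2)rc_0\sqrt{2k}.
\]
Let $\bx^{(1)}$ equal $s^{-1/2}$ on $J$ and zero elsewhere. From now on we condition on a realization of the first batch in this event. If $\bv=\bm 0$ we are done.

\emph{Step 2: removal of $\bv$.} Form $m=\lceil sL^2\rceil$ disjoint groups of $\lfloor N/(6m)\rfloor=e^{L(1+o(1))}$ columns from the second batch. In each group, select the column $r\bg_j$ that maximizes $\bg_j'\bv/\norm\bv_2$, and let $\mu$ be the average of the $m$ maxima. Each maximum has mean $(1+o(1))\sqrt{2L}$ and variance at most one, so $\mu/\sqrt{2L}\overset p\to1$.

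Let $\bx^{(2)}$ equal $-\norm\bv_2/(rm\mu)$ on the selected columns and zero elsewhere. The components of the columns orthogonal to $\bv$ are independent of the selection and of $\mu$. Hence $\bE\bx^{(2)}=-\bv+\be$, where, given $\mu$, the vector $\be$ is centred Gaussian with covariance at most $\tau^2\bI$, and $\tau=\norm\bv_2/(\abs\mu\sqrt m)=O_p(1/L)$. Moreover,
\[
\norm{\bx^{(2)}}_1=\frac{\norm\bv_2}{r\abs\mu}\le(1-\delta/2+o_p(1))c_0\sqrt s,\qquad\norm{\bx^{(2)}}_2=\tau/r.
\]

\emph{Step 3: removal of the low frequencies of $\be$.} Let $I=\{i:z_i<1/2\}$ and $p=\abs I$. By \eqref{eq:Ibounds}, $\norm{\bm 1-\bz}_2\le\sqrt{2k}+w$, so $p=O(k)=o(N)$. Also, $\sum_{i\notin I}\lambda_i\le4V$. Let $r\bG$ consist of $2p+2$ columns of the third batch, and let $\bG_I$ contain the rows of $\bG$ in $I$. On these columns set
\[
\bx^{(3)}=-r^{-1}\bG_I'(\bG_I\bG_I')^{-1}\be_I,
\]
with $\bx^{(3)}=\bm 0$ if $p=0$. By Lemma \ref{lem:known}(b), $\E(\norm{r\bx^{(3)}}_2^2\mid\mu)\le\tau^2$. Consequently, $\norm{\bx^{(3)}}_2=o_p(1)$ and $\norm{\bx^{(3)}}_1=O_p(\sqrt k/L)=o_p(\sqrt s)$.

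The residual $\tilde\be=\be+\bE\bx^{(3)}$ vanishes on $I$. The rows of $\bG$ outside $I$ are independent of $(\mu,\be,\bx^{(3)})$, so $\E(\tilde e_i^2\mid\mu)\le2\tau^2$ for $i\notin I$. Hence $\E(\norm{\bA\tilde\be}_2^2\mid\mu)\le8\tau^2V$.

For $\bx=\bx^{(1)}+\bx^{(2)}+\bx^{(3)}$ we have $\bE\bx=\by+\tilde\be$, and therefore $\norm{\bA\bE\bx}_2\le(\sqrt{1+\delta/2}+o_p(1))\sqrt V$. The norm bounds on $\bx$ follow from those on its three parts.
\end{proof}

The last two lemmas couple block sums of the innovations with Gaussian vectors, on an enlarged probability space. The first needs no growth rate for the block length, because the error is measured in the $\ell_1$-norm.

\begin{lemma}\label{lem:weak}
Let Assumption \ref{ass:linear} hold, and let $b,K\to\infty$ with $K\ge k$. Let $B_1,\dots,B_K$ be consecutive blocks of $b$ integers, and let $\bXi$ have rows $b^{-1/2}\sum_{t\in B_i}\beps_t'$. Then $\bXi$ can be coupled with a matrix $\tilde\bE$ with i.i.d.\ $\cN(\bm 0,\bSigma)$ rows such that
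\[
\sup\{\norm{(\bXi-\tilde\bE)\bx}_1:\bx\in\cC,\ \norm\bx_2=1\}=o_p(K).
\]
\end{lemma}

\begin{proof}
Let $\bar\bet_i=b^{-1/2}\sum_{t\in B_i}\bet_t$. The $\bar\eta_{ij}$ are i.i.d., have variance one and are asymptotically normal. We can therefore couple them, independently over $(i,j)$, with standard normal $g_{ij}$ such that $\zeta_{ij}=\bar\eta_{ij}-g_{ij}\to0$ in $L^2$. Let $\tilde\bE$ have rows $(\bPsi\bg_i)'$.

There are $a_0,C>0$ such that $\E e^{a\eta_{t,j}}\le e^{Ca^2}$ for $\abs a\le a_0$. The same bound holds for $\bar\eta_{ij}$ when $\abs a\le a_0\sqrt b$. Every fixed exponential moment of $\abs{\zeta_{ij}}$ is thus eventually bounded, and $\vartheta(a)=\E\zeta_{ij}^2e^{a\abs{\zeta_{ij}}}\to0$ for each fixed $a>0$.

Fix a unit vector $\bx$ and $\bv\in\{-1,1\}^K$. Let $v(t)=v_i$ for $t\in B_i$, and let $v(t)=0$ outside the blocks. Then $\bv'(\bXi-\tilde\bE)\bx=Y_1+Y_2$, where
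\[
Y_1=\sum_{i,j}v_i(\bPsi'\bx)_j\zeta_{ij},\qquad
Y_2=\sum_{t\in\mathbb Z}\bm c_t'\bet_t,\qquad
\bm c_t=b^{-1/2}\sum_{l\ge0}\{v(t+l)-v(t)\}\bPsi_l'\bx.
\]
Fix $\theta>0$. For $\abs a\le\theta\varPi$, Taylor's theorem gives $\E e^{a\zeta_{ij}}\le1+a^2\vartheta(\theta\varPi)/2$. Hence $\log\E e^{\theta Y_1}\le K\theta^2\varPi^2\vartheta(\theta\varPi)/2=o(K)$. Next, $v(t+l)\ne v(t)$ for at most $2K\min(l,b)$ values of $t$. By the triangle inequality and dominated convergence,
\[
\Big(\sum_t\norm{\bm c_t}_2^2\Big)^{1/2}\le\sqrt{8K}\sum_l\pi_l\min(l/b,1)^{1/2}=o(\sqrt K).
\]
Since $\norm{\bm c_t}_\infty\le2\varPi/\sqrt b\to0$, we also have $\log\E e^{\theta Y_2}=o(K)$. Both bounds hold for every fixed $\theta$, uniformly in $\bx$ and $\bv$. By the Cauchy--Schwarz inequality and a union bound over $\bv$, for any $\delta>0$,
\[
\Prob\big(\norm{(\bXi-\tilde\bE)\bx}_1>\delta K\big)\le2^Ke^{-\theta\delta K+o(K)}.
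\]

Take $\theta=5/\delta$, and take a $1/2$-net of the unit sphere of each $s$-dimensional coordinate subspace. Together these nets have at most $\binom Ns5^s\le e^{3K}$ points. With probability tending to one, $\norm{(\bXi-\tilde\bE)\bx}_1$ is then at most $\delta K$ on the nets, and hence at most $2\delta K$ on all $s$-sparse unit vectors. Finally, sort the coordinates of a unit vector $\bx\in\cC$ by magnitude and cut them into groups of $s$. This writes $\bx$ as a sum of $s$-sparse vectors whose $\ell_2$-norms add up to at most $1+\norm\bx_1/\sqrt s\le2+c_0$.
\end{proof}

\begin{lemma}\label{lem:strong}
Let Assumption \ref{ass:linear} hold with $\sum_ll^{1/2}\pi_l<\infty$, and let $\ell=\log(N_\eta T)\ge1$. For $K\le T$ and $1\le m\le b\le T$, let $\bDelta_m$ have rows $\sum_{t=ib-m+1}^{ib}\beps_t'$, $i=1,\dots,K$. Let $\cX$ lie in the ball of radius $3$ and satisfy $\cW(\cX)\le C_0\sqrt K$. Then $\bDelta_m$ can be coupled with a matrix $\tilde\bE$ with i.i.d.\ $\cN(\bm 0,\bSigma)$ rows such that
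\[
\E\sup_{\cX}\norm{(\bDelta_m-\sqrt m\,\tilde\bE)\bx}_2^2\le C\ell^4K,\qquad
\E\sup_{\cX}\norm{\bDelta_m\bx}_2^2\le C(m+\ell^4)K.
\]
The constant $C$ depends only on $C_0$, $(\pi_l)$ and the distribution of the shocks.
\end{lemma}

\begin{proof}
Let $\bZ$ be a $K\times N_\eta$ matrix with independent centred entries, and let $\bG$ be standard Gaussian of the same size. We symmetrize $\bZ$ with random signs, apply the contraction principle given $\bZ$, and replace the signs by Gaussian variables \citep[Chapter 6]{Vershynin2018}. Together with Lemma \ref{lem:known}(a) and (c), this gives, for any $N\times N_\eta$ matrix $\bPhi$,
\begin{equation}\label{eq:sym}
\E\sup_{\cX}\norm{\bZ\bPhi'\bx}_2^2\le2\pi\,\E\max_{i,j}Z_{ij}^2\ \E\sup_{\cX}\norm{\bG\bPhi'\bx}_2^2
\le C\ell^2K\norm\bPhi_2^2\max_{i,j}\norm{Z_{ij}}_{\psi_1}^2.
\end{equation}
Let $\bY_l$ have rows $\sum_{t=ib-m+1}^{ib}\bet_{t-l}'$. Couple $\bY_0$ entrywise with $\sqrt m\,\bG$ by Lemma \ref{lem:known}(d), and put $\tilde\bE=\bG\bPsi'$. Then
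\[
\bDelta_m-\sqrt m\,\tilde\bE=(\bY_0-\sqrt m\,\bG)\bPsi'+\sum_{l\ge1}(\bY_l-\bY_0)\bPsi_l'.
\]
The entries of $\bY_0-\sqrt m\,\bG$ are independent and centred, with $\psi_1$-norm at most $C\ell$. The matrix $\bY_l-\bY_0$ is a difference of two matrices, each of which has independent entries that are sums of $\min(l,m)$ shocks. Such sums have $\psi_1$-norm at most $C\sqrt l$. The first claim follows from \eqref{eq:sym} and the triangle inequality in $L^2$. The second follows from the first and Lemma \ref{lem:known}(a) and (c).
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:finite}}]
Write $\bE=\bG\bSigma^{1/2}$ with $\bG$ standard Gaussian. For $\abs J=s$, let $\cX_J=\{\bSigma^{1/2}\bx:\bx\in\cC_J,\ \bx'\bSigma\bx=1\}$. We bound its width by the usual soft-thresholding argument. Let $\tilde\bg\sim\cN(\bm 0,\bSigma)$ and $\tau=\sqrt{2C_\sigma L}$. For every $\bx$,
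\begin{equation}\label{eq:width}
\tilde\bg'\bx\le\tau\norm{\bx_{J^c}}_1+\norm\bx_2\Big(\sum_{j\in J}\tilde g_j^2+\sum_{j\notin J}(\abs{\tilde g_j}-\tau)_+^2\Big)^{1/2}.
\end{equation}
A standard normal $\xi$ satisfies $\E(\abs\xi-a)_+^2\le e^{-a^2/2}$ for $a\ge0$. The expression under the root therefore has mean at most $C_\sigma(s+Ne^{-L})\le2C_\sigma s$. The vectors $\bx$ that define $\cX_J$ satisfy $\norm\bx_2\le c_\sigma^{-1/2}$ and $\norm{\bx_{J^c}}_1\le c_0\sqrt{s/c_\sigma}$. Hence
\[
\cW(\cX_J)\le r(c_0\sqrt{2k}+\sqrt{2s})=w_*-1.
\]
Apply Lemma \ref{lem:lower} with $\bA=\bM\bU_T$ and $H=k+u$ to each of the $\binom Ns\le e^k$ sets $\cX_J$. With the stated probability, every $\bx\in\cC$ satisfies
\[
\norm{\bM\bS\bx}_2^2\ge V_{\bA}(k+u,w_*)\,\bx'\bSigma\bx\ge c_\sigma V_{\bA}(k+u,w_*)\norm\bx_2^2.
\]
The lower bound in Lemma \ref{lem:V} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(i)}]
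Note that $k\sim s\log(N/s)\to\infty$. Fix $R>\Gamma(rc_0)$ and put $b=\lfloor T/(Rk)\rfloor$ and $K=\lfloor T/b\rfloor$. Then $b\to\infty$, $K\sim Rk$ and $bK\sim T$.

For $m=0,\dots,b-1$, consider the grid $\{ib-m:i=1,\dots,K\}$. These grids are disjoint subsets of $\{1,\dots,T\}$. Let $\bXi_m$ be the matrix of Lemma \ref{lem:weak} for the blocks that end at the points of grid $m$. Let $\mathcal L_m\subseteq\mathbb R^K$ be spanned by $\bm 1$ and the restriction of $\ker\bM$ to this grid, so that $\dim\mathcal L_m\le q+1$. On grid $m$, the vector $\bS\bx$ differs from $\sqrt b\,\bU_K\bXi_m\bx$ by a multiple of $\bm 1$. Hence
\begin{equation}\label{eq:grids}
\norm{\bM\bS\bx}_2^2=\dist^2(\bS\bx,\ker\bM)\ge b\sum_{m=0}^{b-1}\dist^2(\bU_K\bXi_m\bx,\mathcal L_m).
\end{equation}

Fix $m$. By Lemma \ref{lem:weak}, there is a positive sequence $\delta_T\to0$ such that, with probability tending to one, $\be=(\bXi_m-\tilde\bE)\bx$ satisfies $\norm\be_1\le\delta_TK$ for all unit vectors $\bx\in\cC$. The set $I=\{i:\abs{e_i}>1\}$, which depends on $\bx$, then satisfies $\abs I\le\delta_TK$ and $\norm{\be_{I^c}}_2^2\le\delta_TK$.

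We project out the large errors and the lowest frequencies. Let $j=\lceil\delta_T^{1/4}K\rceil$. For each set $I$ with $\abs I\le\delta_TK$, let $\bM_I$ be the orthogonal projection whose kernel is spanned by $\mathcal L_m$, the columns of $\bU_K$ indexed by $I$, and the $j$ leading left singular vectors of $\bU_K$. This kernel has dimension $o(k)$. By \eqref{eq:eig} and the inequality $\sin y\ge2y/\pi$ on $[0,\pi/2]$, we have $\norm{\bM_I\bU_K}_2\le K/j\le\delta_T^{-1/4}$. For the set $I$ that belongs to $\bx$, it follows that
\[
\dist(\bU_K\bXi_m\bx,\mathcal L_m)\ge\norm{\bM_I\bU_K\bXi_m\bx}_2\ge\norm{\bM_I\bU_K\tilde\bE\bx}_2-\delta_T^{1/4}\sqrt K.
\]

The number of sets $I$ is at most $\exp\{\delta_TK\log(e/\delta_T)\}$. Apply Theorem \ref{thm:finite} to each $\bM_I\bU_K\tilde\bE$, with sample size $K$ and $u=\delta_TK\log(e/\delta_T)+\sqrt k=o(k)$. Then $\bar c\to rc_0$. By a union bound, with probability tending to one,
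\begin{equation}\label{eq:onegrid}
\inf_{\bx\in\cC,\,\norm\bx_2=1}\dist^2(\bU_K\bXi_m\bx,\mathcal L_m)\ge(1-o(1))\frac{c_\sigma K^2}{8k}\left[\frac1{\Gamma(rc_0)}-\frac1R\right].
\end{equation}
Here we used that the right-hand side is of exact order $K$.

The law of $\bXi_m$ does not depend on $m$, and $\mathcal L_m$ enters the bounds only through $q$. The $o(1)$ term and the failure probability are thus uniform in $m$. By Markov's inequality, \eqref{eq:onegrid} holds for all but $o_p(b)$ values of $m$. Inserting this into \eqref{eq:grids} gives
\[
\frac k{T^2}\,\ukappa^2(\bM\bS,s,c_0)\ge\kappa_0^2-\frac{c_\sigma}{8R}-o_p(1).
\]
The claim follows because $R$ can be taken arbitrarily large.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(ii)}]
We have $\ukappa(\bM\bS,s,c_0)\le\kappa(\bM\bS,s,c_0)\le\kappa(\bS,s,c_0)$. In view of part (i), it suffices to bound the last quantity from above. Fix $\delta\in(0,1)$ and put
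\[
\kappa_\delta^2=\frac{(1+\delta)c_\sigma}{8(1-\delta)\Gamma(rc_0\sqrt{1-\delta})},
\]
so that $\kappa_\delta\to\kappa_0$ as $\delta\to0$.

In case (a), apply Lemma \ref{lem:upper} with $\bA=\bU_T$ and then the upper bound in Lemma \ref{lem:V}. With probability tending to one, this gives $\bx\in\cC_J$ with $\norm{\bx_J}_2=1$ and $\norm{\bS\bx}_2\le(\kappa_\delta+o(1))T/\sqrt k$. As $\delta$ is arbitrary, the claim follows.

In case (b), fix $R\ge1$ and put $b=\lfloor T/(Rk)\rfloor$ and $K=\lceil T/b\rceil$. Again $K\sim Rk=o(N)$ and $bK\sim T$. Each $t\le T$ has the form $ib-m$ with $1\le i\le K$ and $0\le m<b$. In the notation of Lemma \ref{lem:strong}, the triangle inequality gives
\begin{equation}\label{eq:interp}
\norm{\bS\bx}_2\le b\,\norm{\bU_K\bXi\bx}_2+\Big(\sum_{m=1}^{b-1}\norm{\bDelta_m\bx}_2^2\Big)^{1/2},\qquad\bXi=b^{-1/2}\bDelta_b.
\end{equation}
Let $B$ be a fixed set of $4K$ coordinates outside the deterministic set of Lemma \ref{lem:upper}, and let
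\[
\cX=\{\bx:\norm\bx_2\le3,\ \norm\bx_1\le(1+c_0)\sqrt s\}\cup\{\bx:\norm\bx_2\le1,\ \bx_{B^c}=\bm 0\}.
\]
By \eqref{eq:width} with $\bSigma=\bI$, we have $\cW(\cX)\le C_0\sqrt K$, where $C_0$ depends only on $c_0$. Lemma \ref{lem:strong} with $m=b$ provides a Gaussian matrix $\tilde\bE$ with
\begin{equation}\label{eq:close}
\sup_{\cX}\norm{(\bXi-\tilde\bE)\bx}_2=O_p\big(\ell^2\sqrt{K/b}\big)=o_p(\sqrt s),
\end{equation}
because $\ell^4K/(bs)=O(s\ell^6/T)$.

Let $J$ and $\bx\in\cX$ be given by Lemma \ref{lem:upper} for $\tilde\bE$ and $\bA=\bU_K$. By Lemma \ref{lem:V}, $\norm{\bU_K\tilde\bE\bx}_2\le(\kappa_\delta+o(1))K/\sqrt k$. Since $\bU_K$ would amplify the coupling error, we cancel this error exactly, using the columns in $B$. By Lemma \ref{lem:known}(b) and \eqref{eq:close}, these columns of $\bXi$ form a $K\times4K$ matrix whose $K$-th singular value is at least $\sqrt{c_\sigma K}/3$, with probability tending to one. Hence there is a vector $\bv$, supported on $B$, with
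\[
\bXi\bv=(\tilde\bE-\bXi)\bx,\qquad\norm\bv_2=o_p(\sqrt{s/K}),\qquad\norm\bv_1\le2\sqrt K\norm\bv_2=o_p(\sqrt s).
\]
With probability tending to one, $\hat\bx=\bx+\bv$ lies in $\cC_J\cap\cX$ and satisfies $\norm{\hat\bx_J}_2=1$ and $\bXi\hat\bx=\tilde\bE\bx$.

It remains to bound the last term in \eqref{eq:interp}. Since $\ell^4=o(b)$, Lemma \ref{lem:strong} gives, for large $T$,
\[
\E\sum_{m<b}\sup_{\cX}\norm{\bDelta_m\bx}_2^2\le2Cb^2K\le\frac{3CT^2}{Rk},
\]
where $C$ does not depend on $R$. By Markov's inequality and \eqref{eq:interp} applied to $\hat\bx$,
\[
\frac{\sqrt k}T\,\kappa(\bS,s,c_0)\le\kappa_\delta+o(1)+\sqrt{3C}\,R^{-1/4}
\]
with probability at least $1-R^{-1/2}-o(1)$. Letting $R\to\infty$ and $\delta\to0$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lasso}}]
Let $Y_j=\sum_tx_{j,t}\epsilon_{y,t}$. This is a quadratic form in a standard Gaussian vector. Its symmetric matrix has Frobenius norm at most $C_\sigma\norm{\bU_T}_F\le C_\sigma T$, and $\abs{\E Y_j}\le C_\sigma T$. Diagonalizing the form and using $\E e^{a(\xi^2-1)}\le e^{2a^2}$ for $\abs a\le1/4$, we find $\E\exp\{\pm Y_j/(4C_\sigma T)\}\le e^{3/8}<3/2$. Hence $\max_j\abs{Y_j}\le\lambda_T/4$, except with probability $3N\exp\{-\lambda_T/(16C_\sigma T)\}$.

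The rest is the standard argument of \citet{Bickel2009}. Let $\bv=\hat\bbeta-\bbeta$, and let $J$ be a set of size $s$ that contains the support of $\bbeta$. On the above event, optimality of $\hat\bbeta$ gives $2\norm{\bX\bv}_2^2+\lambda_T\norm{\bv_{J^c}}_1\le3\lambda_T\norm{\bv_J}_1$. Thus $\bv$ is zero or lies in $\cC_J$ with $c_0=3$. On the event of Theorem \ref{thm:finite},
\[
2\norm{\bX\bv}_2^2+\lambda_T\norm\bv_1\le4\lambda_T\norm{\bv_J}_1\le\frac{4\lambda_T\sqrt s}{\kappa_T}\norm{\bX\bv}_2\le\norm{\bX\bv}_2^2+\frac{4\lambda_T^2s}{\kappa_T^2},
\]
which is the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:lasso}}]
Take $u=k$ in Theorem \ref{thm:lasso}. Since $k\ge\log(eN)\to\infty$, the failure probability is $3/N+o(1)$. Since $k/T\to0$, $\kappa_T^2$ is of order $T^2/k$. Dividing the error bound by $\lambda_T$ gives the rate.
\end{proof}

\begin{thebibliography}{99}\small
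\bibitem[Basu and Michailidis(2015)]{Basu2015} Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \emph{Annals of Statistics}, 43:1535--1567.
\bibitem[Bickel et al.(2009)]{Bickel2009} Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics}, 37:1705--1732.
\bibitem[Boucheron et al.(2013)]{Boucheron2013} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Chen et al.(2026)]{Chen2026} Chen, H., Liao, C., Mei, Z., and Shi, Z. (2026). Cointegrated regressors: Where folded concave penalties go beyond LASSO. arXiv:2610.14617.
\bibitem[Foucart and Rauhut(2013)]{Foucart2013} Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.
\bibitem[Frieze(1990)]{Frieze1990} Frieze, A.~M. (1990). On the independence number of random graphs. \emph{Discrete Mathematics}, 81:171--175.
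\bibitem[Gao et al.(2024)]{Gao2024} Gao, Z., Lee, J.~H., Mei, Z., and Shi, Z. (2024). LASSO inference for high dimensional predictive regressions. arXiv:2409.10030.
\bibitem[Gordon(1988)]{Gordon1988} Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317, pages 84--106. Springer.
\bibitem[Koml\'os et al.(1976)]{KMT1976} Koml\'os, J., Major, P., and Tusn\'ady, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 34:33--58.
\bibitem[Mei and Shi(2024)]{Mei2024} Mei, Z. and Shi, Z. (2024). On LASSO for high dimensional predictive regression. \emph{Journal of Econometrics}, 242. arXiv:2212.07052.
\bibitem[Montanari and Zhou(2022)]{Montanari2022} Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526.
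\bibitem[Smeekes and Wijler(2021)]{Smeekes2021} Smeekes, S. and Wijler, E. (2021). An automated approach towards sparse single-equation cointegration modelling. \emph{Journal of Econometrics}, 221:247--276.
\bibitem[Stojnic(2013)]{Stojnic2013} Stojnic, M. (2013). Lifting $\ell_1$-optimization strong and sectional thresholds. arXiv:1306.3770.
\bibitem[Vershynin(2018)]{Vershynin2018} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wijler(2022)]{Wijler2022} Wijler, E. (2022). A restricted eigenvalue condition for unit-root non-stationary data. arXiv:2208.12990.
\end{thebibliography}

\end{document}
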